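# Capacitated Vehicle Routing in Doubling Metrics: A PTAS Below Dimension Three and a Matching Conditional Lower Bound Above It

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the time needed to approximate single-depot, unit-demand capacitated vehicle routing, with arbitrary capacity, in metrics of fixed Assouad dimension $d$. For all fixed $\epsilon,\eta>0$ we give a randomized $(1+\epsilon)$-approximation running in time $n^{O(1)}2^{(\log n)^{(d-1)/2+\eta}}$. This is a polynomial time approximation scheme whenever $d<3$. For every $d>3$ we show that the exponent $(d-1)/2$ cannot be lowered, unless 3-SAT formulas of size $N$ can be decided in time $2^{O(N^{1-\delta})}$ for some $\delta>0$. The hard metrics are not Euclidean, and we do not decide the case $d=3$.

**Keywords** Vehicle routing · Approximation schemes · Doubling metrics · Conditional lower bounds

## 1 Introduction

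Vehicle routing began with the work of Dantzig and Ramser [10] as an extension of the traveling salesman problem (TSP). In low dimension the two problems have had different histories. TSP has a polynomial time approximation scheme (PTAS) in every fixed Euclidean dimension [2] and in every doubling metric [5]. For vehicle routing, Das and Mathieu [11] obtained a quasipolynomial time scheme (QPTAS) in every fixed Euclidean dimension and took it as evidence for a PTAS. We ask how far low dimension alone can justify that expectation.

**Capacitated vehicle routing problem.** An instance of CVRP consists of a depot, $n$ customers in a metric space, and a capacity $k$. Customers may share a location. We seek tours through the depot, each serving at most $k$ customers, that serve all customers and have minimum total length.

A metric is *$(A,d)$-bounded* if every set whose pairwise distances lie in $[r,R]$ has at most $A(R/r)^d$ points. The real number $d\ge1$ is the dimension, in the sense of Assouad. Under any norm, $\mathbb R^d$ is $(A,d)$-bounded for a constant $A$. A family of metrics is doubling exactly when it is $(A,d)$-bounded for some constants $A,d$.

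**Approximation algorithms.** Haimovich and Rinnooy Kan [15] gave a constant factor approximation in all metrics, and a PTAS in the plane for very small $k$. The range of $k$ was widened in [4] and [1]. For arbitrary $k$ in the plane, Sitters [26] reduced the running time of [11] to $n^{O(\log\log n)}$, and a ratio slightly below 2 is known in polynomial time [14]. Trees admit a PTAS [21].

In doubling metrics, Khachay and Ogorodnikov [19] gave a QPTAS for restricted instances. Jayaprakash and Salavatipour [18] gave one for all $k$, running in time $n^{(\log n)^{D+O(1)}}$ in doubling dimension $D$. They asked whether it can be made polynomial.

**Our results.** The answer depends on the dimension.

**Theorem 1** (Main Theorem: Algorithm) *Fix $A$, $d\ge1$ and $\epsilon,\eta>0$. There is a randomized algorithm for CVRP in $(A,d)$-bounded metrics whose output has expected length at most $(1+\epsilon)\mathrm{OPT}$ and whose running time is $n^{O(1)}2^{(\log n)^{(d-1)/2+\eta}}$. In particular, CVRP has a PTAS when $d<3$.*

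**Theorem 2** (Main Theorem: Lower Bound) *There is an absolute constant $\epsilon_0>0$ such that, for all $d>3$ and $\eta>0$, the following holds for some $A$. Suppose CVRP in $(A,d)$-bounded metrics has a $(1+\epsilon_0)$-approximation running in time $n^{O(1)}2^{(\log n)^{(d-1)/2-\eta}}$. Then for some $\delta>0$, 3-SAT formulas of size $N$ can be decided in time $2^{O(N^{1-\delta})}$, with bounded error if the approximation is randomized.*

Theorem 1 covers the plane under any norm and improves the bound of [18] in every $\mathbb R^d$. Ruling out the conclusion of Theorem 2 is a weaker assumption than the Exponential Time Hypothesis [16]. Under that assumption, CVRP has no PTAS above dimension three, although TSP has one.

**Where previous approaches fail.** Arora [3] identified the obstacle as the number of bits needed to describe the many tours that cross a boundary. Moving crossings to portals of relative spacing $\delta$ costs $\delta\cdot\mathrm{OPT}$ at each of $\log n$ levels. This forces about $(\log n)^{d-1}$ portals per boundary.

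**Overview of our approach.** Both theorems come from one observation. Viewed at finer and finer scales, the density of each kind of traffic behaves like a martingale. Its squared increments have a small sum, so at a typical level it changes by only about $1/\sqrt{\log n}$.

Our algorithm therefore does not move crossings. It guesses a concise *forecast* of how they are spread, and each side of a boundary pays only for its deviation from the forecast. Spacing $1/\sqrt{\log n}$ then suffices.

Our lower bound uses up the same allowance. A recursive graph poses the same satisfiability instance at each of about $L^2$ levels, encoded in density changes of size $1/L$. Each level contributes a gap of order $1/L^2$, and the gaps add up. In dimension $d$ a level has room for about $L^{d-1}$ variables.

**Related techniques.** Our reduction to a constant number of commodities follows Sitters [26], who also rounds flow values and repairs them afterwards. We use Talwar's decomposition [27], patch a spanner in advance as in [24], and separate dense from sparse balls as in [5]. Lemma 4 is a multiscale transport bound in the style of [17]. The forecast is a hierarchical weak regularity lemma [13, 28].

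The lower bound uses Laakso-type recursion [20], Beneš routing [6], and set splitting as in [9]. Lemma 12 is a discrete relative of the div-curl lemma of Murat and Tartar [22], proved by an $L^1$ contraction as in [8].

## 2 Preliminaries

In Sects. 2–6 we fix $A,d,\epsilon$ and an integer $h$ that is large in terms of $d$ and $\eta$. Constants in $O(\cdot)$ may depend on these parameters, but the constant in $O(\epsilon)$ is absolute. Put
$$M=\lceil(\log n)^{1/(2h)}\rceil,\qquad \ell_i=M^i .$$
We write $X\lesssim Y$ if $X=O(M^CY)$ for an exponent $C$ that depends **only on $d$**. Small instances can be solved exactly, so we assume $M$ is large. The length of an arc $e$ is $|e|$. For a vector $x$ indexed by arcs, $|x|=\sum_e|e|\,|x_e|$.

**Fact 1** [7] *The greedy $(1+\epsilon)$-spanner $H$ of a doubling metric has length $O(\mathrm{MST})$.*

The greedy rule also prevents two edges with lengths in $[t,2t]$ from having both pairs of ends within distance $\epsilon t/10$. So only $O(1)$ such edges touch any ball of radius $t$.

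**Fact 2** (Transport duality) *Let $\nu$ be an integer vector with sum zero on a finite metric. The cheapest integer flow with imbalance $\nu$ costs $\max\sum_v\nu(v)g(v)$, taken over 1-Lipschitz functions $g$.*

**Definition 1** (Leg problem) There are $O(1)$ *commodities*. Commodity $c$ has terminals $\sigma_c,\tau_c$, integers $m_c\ge1$ and $n_c$, and a set $V_c$ of locations. A solution assigns every customer to a commodity, so that $c$ receives $n_c$ customers, all located in $V_c$. It also gives $m_c$ walks from $\sigma_c$ to $\tau_c$ that together visit these customers. Its cost is the total length of the walks.

## 3 The Algorithm

> **Algorithm Forecast Scheme**
> 1. Reduce to leg problems (Sect. 3.1), and run steps 2–4 on each.
> 2. Carve the space at random and build a backbone (Sect. 3.2).
> 3. Compute a structured solution (Sect. 3.3) with the dynamic program of Sect. 4.
> 4. Repair its flows and assemble tours (Sect. 6).
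>
> Output the best feasible result for each subinstance.

### 3.1 Preprocessing

**Lemma 1** *In polynomial time, and at an expected loss of a factor $1+O(\epsilon)$, CVRP splits into subinstances whose set $V$ of locations (sites) has aspect ratio $O(n)$. For each subinstance, with diameter $R$, we can list $n^{O(1)}$ leg problems, one of which has the following properties.*

1. *Its optimum is at most $(1+O(\epsilon))\mathrm{OPT}$, and $R\sum_cm_c=O(\mathrm{OPT})$.*
2. *Any solution of cost $X$ yields, in polynomial time, feasible tours of length $(1+O(\epsilon))X+O(\epsilon)\mathrm{OPT}$.*

The proof is in Sect. 6.1. Fix this leg problem, and scale it so that distinct sites are more than $M$ apart. Let $Z=\mathrm{length}(H)+R\sum_cm_c$. Then $Z=\Theta(\mathrm{OPT})$, by tour partitioning [15].

**Nets.** Take nets $V=N_0\supseteq N_1\supseteq\cdots$, where $N_i$ is $\ell_i$-separated and each point of $N_{i-1}$ has a *parent* in $N_i$ within distance $\ell_i$. Let $J$ be the first index with $\ell_J>R$, so that $J\log M=O(\log n)$.

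The *cell* of $q\in N_i$ is the set of sites descending from $q$. It lies within distance $2\ell_i$ of $q$. The *neighborhood* of $q\in N_i$ is the ball $B(q,3\ell_i)$.

**Network.** The arcs are the edges of $H$ and, for each $i$, the pairs in $N_i$ at distance at most $2\ell_{i+2}$, all taken in both directions.

**Lemma 2** *We can compute arc capacities $u$ with $|u|\le M^{5h}Z$ and the following property. Every leg solution of cost $X$ yields integer $\sigma_c$–$\tau_c$ flows $x^c\le u$ of value $m_c$ with $\sum_c|x^c|\le(1+O(\epsilon))X$. Moreover, the edges of $H$ used by $x^c$ connect $\sigma_c$ to all customers of $c$.*

The proof is in Sect. 5.1.

### 3.2 Random Carving

Put $b=3h$. For $t<J$, each $p\in N_t$ receives a *carving ball of level $t$*. Its radius is one of $M^{6h}$ equally spaced values in $[2\ell_t,3\ell_t)$. A ball *splits* a set if it contains some but not all of it. Negative levels are read as level 0.

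Call a radius *good* if, for every $j\in[t-b,t]$, the number of points of $N_j$ whose neighborhoods it splits is
$$O\big(M^{j-t}\,|N_j\cap B(p,6\ell_t)|\big)=O\big(M^{(t-j)(d-1)}\big).\tag{1}$$
By Markov's inequality, half of the radii are good for a suitable constant. We choose good radii uniformly and independently.

The only *cluster* of level $J$ is $V$. A cluster of level $t+1$ is divided into clusters of level $t$ by removing the level $t$ balls in a fixed order. Clusters of level $t$ have diameter at most $6\ell_t$, and those of level 0 are single sites. Only $O(1)$ balls of a level can reach a given site, which gives the following.

**Property 1** *A fixed set of diameter $s=O(\ell_t)$, or a pair at any distance $s$, is split by a ball of level $t$ with probability $O(s/\ell_t+M^{-6h})$.*

For a ball $B$ of level $t$, let $Y_B$ be the set of ends of those edges of $H$ that are split by $B$ and have length at most $6\ell_{t+1}$.

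**Lemma 3** (Backbone) *We can compute a subgraph of $H$, the backbone, of expected length $O(Z/M)$ with the following property. For each ball $B$ of level $t$, the set $Y_B$ meets $\lesssim1$ backbone components, and the backbone connects each site of $Y_B$ to its ancestor in $N_{t-b}$.*

The proof is in Sect. 6.2.

### 3.3 Structured Solution

We describe one commodity and omit the index $c$.

**Tests.** For each $i$, normalize the functions $(3\ell_i-\mathrm{dist}(p,\cdot))^+$, $p\in N_i$, to a partition of unity $\varphi^i_p$. These functions are $O(1/\ell_i)$-Lipschitz.

For $0\le i<J$, a nonzero product $\psi=\varphi^i_p\varphi^{i+1}_{p'}$ is a *test of level* $r=i+4$. Its weight is $w_\psi=6\ell_{r-3}$. Write $d\psi(e)=\psi(\mathrm{head}\ e)-\psi(\mathrm{tail}\ e)$.

Let $E_\psi$ be the set of arcs with $|e|\le\ell_{r-1}$ and $d\psi(e)\ne0$. Their tails lie in the neighborhood $U_\psi$ of the ancestor of $p$ in $N_r$. Put
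$$D_\psi(x)=\sum_{e\in E_\psi}x_e\,d\psi(e)-m\big(\psi(\tau)-\psi(\sigma)\big).$$

**Lemma 4** *Any integer vector $x\ge0$ can be completed to a $\sigma$–$\tau$ flow of value $m$ at cost $\sum_\psi w_\psi|D_\psi(x)|+O(|x|/M^2)$. If $x$ is already such a flow, then $\sum_\psi w_\psi|D_\psi(x)|=O(|x|/M^2)$.*

*Proof* For a 1-Lipschitz $g$, let $g_i=\sum_pg(p)\varphi^i_p$. Then $g_0=g$, the function $g_J$ is constant, and
$$g_i-g_{i+1}=\sum_{p,p'}\big(g(p)-g(p')\big)\varphi^i_p\varphi^{i+1}_{p'} .$$
So, up to a constant, $g$ is a combination of tests with coefficients bounded by $w_\psi$. The imbalance of $x$ paired with $\psi$ equals $D_\psi(x)$, apart from the arcs longer than $\ell_{r-1}$. For a fixed arc, the omitted terms $w_\psi|d\psi(e)|$ form a geometric sum of size $O(|e|/M^2)$. This proves the second claim, and Fact 2 gives the first. ∎

Let $a=h+C_d\le b$, where $C_d$ is a sufficiently large integer depending only on $d$. The *height* of $\psi$ is the largest level of a ball that splits $U_\psi$, or 0 if there is none. A test of level $r$ is *intact* if its height is at most $r+a$. Otherwise the clusters of level $r+a+1$ divide $U_\psi$ into *parts*.

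**Forecasts.** For a cell $\Gamma$ of level $r$, let $\mathcal F_\Gamma$ contain the zero function and all functions
$$f(e)=\pm c_0\,\frac{\ell_{r-4}\,d\psi(e)}{|e|}\cdot\mathbf 1[e\in E_\psi,\ \mathrm{tail}\ e\in\Gamma\cap P].$$
Here $\psi$ is a test of level $r$. The set $P$ is any set that is a part of $U_\psi$ for some choice of radii giving height at most $r+b$. The constant $c_0>0$ is chosen so that $|f|\le1$.

Such a part is determined by $O(1)$ balls. Hence a member of $\mathcal F_\Gamma$ has an $O(\log M)$-bit name. The family does not depend on the radii actually drawn.

A *forecast* selects one member of $\mathcal F_\Gamma$ for each pair $(\Gamma,S)$, where $\Gamma$ is a cell of some level $r$ and $S$ is a cluster of level $\min(r+a+1,J)$. Let $f_r(e)$ be the value at $e$ of the function selected for the level $r$ pair that contains the tail of $e$. With $\lambda=M^{-h}$, define
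$$y^{j}_e=M^{-5h}u_e\prod_{r\ge j}\big(1+\lambda f_r(e)\big).$$

**Definition 2** (Structured) A *structured solution* consists of an assignment of customers as in Definition 1 and, for each commodity $c$, an integer vector $0\le x^c\le u$ and a forecast. The backbone and the edges of $H$ used by $x^c$ must together connect $\sigma_c$ to all customers of $c$. Flow conservation is not required.

**Definition 3** (Penalized objective) The penalty of an intact test is $\pi_\psi=|D_\psi(x)|$. For any other test, of height $t$, it is
$$\pi_\psi=|D_\psi(y^{t-a})|+\sum_{\text{parts }P}\Big|\sum_{e\in E_\psi,\ \mathrm{tail}\ e\in P}(x_e-y^{t-a}_e)\,d\psi(e)\Big|.\tag{2}$$
The objective $F$ is the sum over all commodities of $|x|+\sum_\psi w_\psi\pi_\psi$.

In both cases $\pi_\psi\ge|D_\psi(x)|$.

**Theorem 3** (Structure Theorem) *There is a structured solution with $\mathbb E F\le(1+O(\epsilon))\mathrm{OPT}+O(Z/M)$ in which $|y^j|\lesssim Z$ for all $j$.*

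**Theorem 4** (Dynamic Program) *In time $n^{O(1)}2^{(\log n)^{(d-1)/2+\eta}}$ we can find a structured solution whose objective exceeds that of the solution in Theorem 3 by at most $O(Z/M)$.*

## 4 The Dynamic Program

**The table specification.** The *items* are the sites and the arcs. A cluster of level $i$ holds its sites and those arcs of length at most $\ell_i$ whose tails it contains.

To divide a cluster, first split off its $\lesssim1$ arcs longer than $\ell_{i-1}$, one at a time. Then split off its $\lesssim1$ subclusters, one at a time. This gives a binary tree of *regions* of depth $\lesssim J$, with single items as leaves. An arc decides its values $x^c_e$, and a site decides the assignment of its customers.

Two kinds of object are shared among arcs.

- A *counter* is the sum in $D_\psi(x)$ for an intact test, or one of the inner sums in (2).
- A *selection* is the member of $\mathcal F_\Gamma$ chosen for a pair $(\Gamma,S)$. If $\Gamma$ is the cell of $q\in N_j$, the selection is shared by the arcs of length at most $\ell_j$ with tails in $S\cap B(q,3\ell_j)$.

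The first term of (2) depends only on selections, and we charge it to any one arc of $E_\psi$. That arc shares all the selections needed. Indeed, they have levels $j\ge t-a>r$, and $U_\psi$ lies in a single cluster at every level above $t$.

A table entry for a region records:

1. the partial sums of the counters, and the values of the selections, that are shared across its boundary;
2. the number of customers it assigns to each commodity;
3. for each commodity, which backbone components on its boundary are connected inside it, and which of the resulting classes contain a terminal or an assigned customer.

**The recurrence.** To combine two regions, check that their selections agree, add the counters and customer counts, and merge the connectivity data in the usual way. Pay the penalty of a counter once it is complete.

We store the positive and negative contributions to a counter separately. Each is rounded up to a power of $1+M^{-9h}$, with a negligible floor of $n^{-O(1)}$. This takes $O(\log M)$ bits, and the accumulated relative error is at most $M^{-6h}$.

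We add this possible error to the penalty, so that $F$ is never underestimated. For the solution of Theorem 3 the addition is $\lesssim M^{-6h}J^2Z$, which is $O(Z/M)$.

**The runtime.** Consider a region arising within a cluster $S$ of level $i$. Its arcs lie within distance $\ell_i$ of $S$. They therefore share $O(1)$ objects at each level above $i+4$, and $\lesssim1$ objects at levels $i,\dots,i+4$.

Now take an object of level $j<i$ that crosses the boundary. Its arcs have length at most $\ell_{i-1}$, so they were separated by a carving ball of level at least $i-1$. By construction this ball has level at most $j+a$, and it splits the neighborhood containing the tails of these arcs. There are $\lesssim1$ such balls near $S$. By (1), they account for $\lesssim M^{a(d-1)}$ objects.

For item 3, call a site a *boundary site* if it and some incident arc of $H$ lie on different sides of the region's boundary. Since the backbone is a subgraph of $H$, every backbone component touched from both sides contains a boundary site. There are two cases.

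- Both ends of the arc lie in one cluster of level $i-1$. Then its length is in $(\ell_{i-1},6\ell_{i-1}]$, and there are $\lesssim1$ such arcs near $S$.
- The site lies in $Y_B$ for a ball $B$ of level $t\ge i-1$. If $t\ge i+b$, it is connected to one of $O(1)$ points of $N_i$. The $\lesssim1$ nearby balls with $t<i+b$ each contribute $\lesssim1$ components, by Lemma 3.

So item 3 takes $\lesssim1$ bits. In total an entry has $O(\log n)+M^{a(d-1)+C}$ bits, where $C$ depends only on $d$. Since $a=h+C_d$, the second term is at most $(\log n)^{(d-1)/2+\eta/2}$ for large $h$ and $n$. This proves Theorem 4. ∎

## 5 Proof of the Structure Theorem

### 5.1 Proof of Lemma 2

Route the $m$ walks of a commodity along $H$, and let $T$ be the set of edges used. Mark one traversal of each edge of $T$, and call all other steps *flights*.

More generally, consider systems of $m$ walks from $\sigma$ to $\tau$ made of marked steps and of flights between arbitrary sites, in which each edge of $T$ is marked at most once. We charge:

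- each marked step its length;
- each unmarked edge of $T$ twice its length;
- each flight of length $t$ the amount $\omega(t)=t\,(1+\beta\ln(4R/t))$, where $\beta=\epsilon/\ln(4R)$.

On $[1,4R]$ the function $\omega$ is increasing, subadditive and 2-Lipschitz, and it satisfies $t\le\omega(t)\le(1+\epsilon)t$. Choose a system of minimum charge.

Take a flight of length $t\ge s$, and the shortest stretch of length at least $s$ immediately before it. We claim that the marked steps $e$ of this stretch satisfy
$$\sum\min(|e|,s)\ge\beta s/10 .$$
Suppose not. Then their total length is some $\mu<\beta s/10$, and the flights of the stretch have total length $t'\ge s/2$. Replace the stretch and the flight by a single flight. The charge falls by at least
$$\omega(t)+\omega(t')-\omega(t+t')-4\mu\ \ge\ \beta s\ln2-4\mu>0,$$
which contradicts minimality.

Different flights of length at least $s$ have disjoint sets of marked steps in their stretches. In each walk at most one such flight has no stretch, and it starts within distance $s$ of $\sigma$. The same statements hold for the ends of flights.

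Take $s=\ell_i$ and $q\in N_i$. The number of flights of length at least $\ell_i$ with an end in the cell of $q$ is then at most
$$O\Big(\frac1{\beta\ell_i}\sum_{e\in H\text{ touching }B(q,3\ell_i)}\min(|e|,\ell_i)+\sum_cm_c\,\mathbf 1[\sigma_c\text{ or }\tau_c\in B(q,3\ell_i)]\Big).\tag{3}$$

Replace each flight of length in $(\ell_{i+1},\ell_{i+2}]$ by a climb through parents to $N_i$, one arc within $N_i$, and a descent. This lengthens it by a factor $1+O(1/M)$. Add both directions of every unmarked edge of $T$. The result is the required flow.

Give the arcs of $H$ capacity 1. Give an arc within $N_i$ a constant times the sum of (3) over its two ends, and discard arcs of capacity zero. Then $|u|\lesssim JZ/\beta\lesssim M^{4h}Z$, which is at most $M^{5h}Z$ for large $h$. ∎

### 5.2 Existence of a Good Forecast

Write $|x|_\Gamma$ for the contribution to $|x|$ of the arcs with tails in $\Gamma$.

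**Lemma 5** *Let $0\le x\le u$ and $|x|=O(Z)$. One can select a member of each $\mathcal F_\Gamma$, independently of the radii, so that $|y^j|\lesssim Z$ for all $j$ and $\sum_\Gamma v_\Gamma\lesssim M^hZ$. Here the sum is over the cells of all levels, and for $\Gamma$ of level $r$,*
$$v_\Gamma=\max_{f\in\mathcal F_\Gamma}\sum_e|e|\,(x_e-y^{r+1}_e)f(e).$$

*Proof* Consider the relative entropy
$$\Phi(y)=\sum_e|e|\,\big(x_e\ln(x_e/y_e)-x_e+y_e\big)\ge0 .$$
At $y=M^{-5h}u$ it is $O(Z\log M)$. Process the cells from the top level down. If $v_\Gamma<2\lambda|x|_\Gamma$, select zero. Otherwise select a maximizer. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, this lowers $\Phi$ by at least
$$\lambda v_\Gamma-\lambda^2|x|_\Gamma\ge\lambda v_\Gamma/2 .$$
Therefore
$$\sum_\Gamma v_\Gamma=O(\lambda JZ+Z\log M/\lambda)\lesssim M^hZ .$$
Finally, $\Phi(y)\ge|y|/2-|x|\ln2$ and $\Phi$ never increases. So $|y^j|=O(Z\log M)$. ∎

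### 5.3 The Expected Penalty

Apply Lemma 2 to an optimal leg solution, and apply Lemma 5 to each resulting flow $x$. Use the same selection for all pairs with the same cell.

Let $\Sigma_\psi$ be the sum over parts in (2), or 0 if $\psi$ is intact. Then $\pi_\psi\le|D_\psi(x)|+2\Sigma_\psi$. By Lemma 4, it remains to bound $\mathbb E\sum_\psi w_\psi\Sigma_\psi$.

Suppose that $\psi$ has level $r$ and height $t\in(r+a,r+b]$. It has $O(1)$ parts, so by the definition of $\mathcal F_\Gamma$,
$$w_\psi\Sigma_\psi\lesssim\sum_{\Gamma\text{ of level }r\text{ meeting }U_\psi}\Big(v_\Gamma+\sum_{j=r+1}^{r+b}|y^j-y^{j+1}|_\Gamma\Big).$$
The right side does not depend on the radii. Each cell occurs for $\lesssim1$ tests, and $|y^j-y^{j+1}|\le\lambda|y^{j+1}|$. So the right sides of all tests sum to $\lesssim M^hZ$. By Property 1, such a height has probability $O(M^{-a})$. These heights therefore contribute $\lesssim M^{h-a}Z$ in expectation.

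For heights $t>r+b$, we use that $\sum_\psi w_\psi|d\psi(e)|=O(M|e|)$ within each level. Their expected contribution is
$$\lesssim\sum_r\sum_{t>r+b}(M^{r-t}+M^{-6h})\,(|x|+|y^{t-a}|)\lesssim M^{-h}Z .$$
Both contributions are $O(Z/M)$ when $C_d$ and $h$ are large. This proves Theorem 3. ∎

## 6 Proof of Main Theorem 1

Take the output of the dynamic program. For each commodity, complete $x^c$ to a flow by Lemma 4, and add the backbone in both directions. The component of $\sigma_c$ now contains $\tau_c$ and all customers of $c$. An Euler decomposition splits it into $m_c$ walks.

The cost is at most $(1+O(M^{-2}))F$ plus a constant times the length of the backbone. By Theorems 3 and 4 and Lemma 3, its expectation is $(1+O(\epsilon))\mathrm{OPT}+O(Z/M)$. The last term is below $\epsilon\,\mathrm{OPT}$ for large $M$. Lemma 1 turns the walks into tours, and rescaling $\epsilon$ proves Theorem 1. It remains to prove Lemmas 1 and 3.

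### 6.1 Proof of Lemma 1

**Subinstances.** Divide the customers by their distance from the depot, at the thresholds $e^{(i+\theta)/\epsilon}$ for $i\in\mathbb Z$, where $\theta$ is uniform in $[0,1]$. Consider a tour edge whose ends are at distances $s\le s'$ from the depot. It is cut with probability at most $\epsilon\ln(s'/s)\le\epsilon(s'-s)/s$, and rerouting it through the depot adds at most $2s$. The expected loss is thus at most $2\epsilon\,\mathrm{OPT}$.

In each class, every nonempty tour has length at least $cR$ for a constant $c=c(\epsilon)\in(0,1]$. Moving the customers to a net of spacing $\epsilon cR/n$ gives aspect ratio $O(n)$ at a loss of $O(\epsilon)\mathrm{OPT}$.

**Legs.** By inserting returns to the depot, at a loss of $O(\epsilon)\mathrm{OPT}$, assume that all tours have length at most $4R/\epsilon$. Put $s=\epsilon^2cR$. Break each tour into $O(1)$ legs, so that the customers of a leg lie within distance $s$ of its start.

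Move the break points to *anchors* in a net of constant size. Choose the net so fine that each point moves by at most $s$ and each tour grows by at most $\epsilon cR$. There are $O(1)$ possible anchor sequences.

Tours with the same sequence form a *group* if there are at least $1/\epsilon$ of them. Every other tour is a group by itself. Each leg of each group becomes a commodity, where $m_c$ is the size of the group and $V_c=B(\sigma_c,2s)$. We enumerate all these data. This gives property 1.

**Tours.** For a group of one tour, concatenate its legs. Now consider a group of $m\ge1/\epsilon$ tours, and put $z=\lceil\epsilon k\rceil$.

While a walk serves more than $z$ customers, cut out $z$ consecutive ones and close them into a loop through the leg's first anchor. This happens at most $m/\epsilon$ times and adds $O(\epsilon)\,mcR$ to the length.

Build the tours leg by leg, matching the walks in decreasing order of load to the partial tours in increasing order. Then attach the loops one at a time, each to a tour of least load. Loads always differ by at most $z$, and their average is at most $k$. So no tour exceeds $k$ by more than $z-1\le\epsilon k$.

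From each overloaded tour remove a block of consecutive customers equal in number to its excess. Some such block spans at most an $\epsilon$ fraction of the tour's length. Double that stretch and join it to an anchor. Serve $\lfloor1/\epsilon\rfloor$ blocks on each of $O(\epsilon)m$ new tours that follow the anchor sequence. This sequence is no longer than any tour of the group, so property 2 follows. ∎

### 6.2 Proof of Lemma 3

For a ball $B$ of level $t$ with center $p$, put
$$W_B=\max_{t-b\le j\le t}\ell_j\,|N_j\cap B(p,6\ell_t)| .$$
Call $B$ *dense* if $W_B>M^g\ell_t$, where $g$ is large and depends only on $d$.

Join each site of $Y_B$ through its parents to $N_{t-b}$, and continue up to $N_t$ if $B$ is dense. The backbone is the union of these parent edges, routed along $H$.

For $j\in[t-b,t]$, the set $Y_B$ meets $\lesssim W_B/\ell_t$ cells of level $j$. To see this, apply (1) at level $j$ to the edges of length at most $\ell_j$. Apply it at level $j'$ to the edges with length in $(\ell_{j'-1},\ell_{j'}]$, for $j<j'\le t$. There are $\lesssim1$ longer edges. The claims about components follow. We bound the length in two parts.

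**Edges below $N_{t-b}$.** Suppose the parent edge of $q\in N_j$ is bought because a ball of level $t>j+b$ splits an edge $e$ of $H$.

If $|e|\le\ell_j$, that ball splits the neighborhood of $q$, which has probability $O(M^{-b})$. We also have $\ell_j|N_j|=O(Z)$ for $j<J$.

For fixed $e$ and $t$, the purchases with $\ell_j<|e|$ have total length $O(\min(M|e|,\ell_{t-b}))$. By Property 1 their expected length is $\lesssim M^{-b}|e|$.

In total this part has expected length $\lesssim JM^{-b}Z$, which is $O(Z/M)$.

**Dense balls.** At level $j$, the set $Y_B$ meets $\lesssim\min(W_B/\ell_t,\ M^{(t-j)d})$ cells. The additional edges for a dense ball therefore have length
$$\lesssim\ell_t(W_B/\ell_t)^{1-1/d}\le M^{-g/d}W_B .$$
It suffices to prove that
$$\sum_{B\text{ dense}}W_B=O(\mathrm{MST}).\tag{4}$$

Let $\Psi(s)$ be the least total diameter of a connected hypergraph on $V$ in which every hyperedge is a pair or has diameter at most $s$. This function is nonincreasing and lies between 0 and MST.

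Fix $t$ and $j$, and put $\varrho=6\ell_t$. Take dense balls of level $t$ whose maximum is attained at $j$ and whose centers are more than $8\varrho$ apart. Start from an optimal hypergraph for $\Psi(\ell_j/10)$. For each center $p$, replace all hyperedges contained in $X=B(p,4\varrho)$ by $X$ itself.

To see how much is removed, take $q\in N_j\cap B(p,\varrho)$. Suppose its component among the removed hyperedges leaves $B(q,\ell_j/4)$. Then the removed hyperedges meeting this small ball have total diameter at least $\ell_j/4$, and each hyperedge meets at most two such balls.

At most one $q$ fails this condition. If both $q$ and $q'$ did, a shortest path of hyperedges between them would use a pair leaving $X$, of length more than $2\varrho$. Exchanging that pair for $\{q,q'\}$ would contradict optimality.

Each replacement therefore saves at least $(W_B-\ell_j)/8-8\varrho\ge W_B/10$. By packing, the dense balls with given $t$ and $j$ fall into $O(1)$ separated families. So their values $W_B$ sum to $O(\Psi(\ell_j/10)-\Psi(48\ell_t))$. Since $t-j\le b$, these differences telescope to give (4). ∎

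## 7 The Lower Bound

Notation is reset in this section, and constants in $O(\cdot)$ are absolute unless we say otherwise. We choose absolute constants in this order:

1. $\kappa$ small, and $\theta=\kappa/64$;
2. $\lambda$ small;
3. $C$ large, and then $c$ small;
4. $\zeta$ small and $r$ large.

The small constants are reciprocals of integers.

### 7.1 Construction and Proof of Main Theorem 2

We reduce from the following problem. There are variables $\sigma_u\in\{\pm1\}$ and sets of two or four variables, with each variable in $O(1)$ sets. A set is *balanced* if its variables sum to zero. Let $N$ be the number of incidences between variables and sets.

**Lemma 6** *There are a constant $\gamma>0$ and a polynomial time reduction from 3-SAT formulas of size $N_0$ to instances with $N\le N_0\,\mathrm{polylog}\,N_0$, with the following property. If the formula is satisfiable, all sets can be balanced. Otherwise every assignment leaves at least $\gamma N$ incidences in unbalanced sets.*

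*Proof* Dinur's theorem [12] gives gap 3-SAT of this size with perfect completeness. Occurrences can be bounded at linear cost [23]. As in [25], replace each clause $x\vee y\vee z$ by the requirement that exactly one literal is true in each of $\{\bar x,a,b\}$, $\{y,b,b'\}$ and $\{\bar z,b',a'\}$.

Sets of size two express negation. Add to each triple a new variable that is meant to be true. Tie the new variables together along a bounded degree expander, writing each equality as two negations. After flipping all signs if necessary, most of the new variables are true. By expansion, the number of false ones is at most a constant times the number of unbalanced sets. ∎

#### 7.1.1 Cables and Tolls

A *cable* is a graph with edge lengths, vertex weights and two unweighted terminals. It has an integer *width* $w$, and its *length* $\ell$ is the distance between the terminals. It meets the rest of the graph only at its terminals.

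The CVRP instance is the shortest path metric of a cable $K_0$ of length 1 and width $W$, extended as follows.

- The first terminal is the depot.
- From the second terminal, a path with two edges of length $r$ leads through $t_1$ to $t_2$.
- There are $Wk/4$ customers at $t_1$ and $Wk/8$ at $t_2$.
- A vertex of weight $\omega$ holds $\lceil\omega k/(2r)\rceil$ customers.

The capacity $k$ is $2r$ times the number of vertices, so the rounding adds at most 1 to the total weight.

View tours as walks in the graph. A tour has *class* 2 if it visits $t_2$, class 1 if it visits $t_1$ but not $t_2$, and class 0 otherwise. The *toll* at a vertex is its weight times the least class of a tour serving it.

Split each tour of positive class at its farthest $t_j$, and direct both halves away from the depot. Let $f_j$ be the net flow formed by the tours of class at least $j$. The *signal* of a cable of width $w$ is
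$$\xi=(4f_1/w-3,\ 4f_2/w-1),$$
where $f_j$ here denotes the net amount passing between its terminals.

The tours of class at least $j$ must hold all customers that they serve, and each of them traverses the $j$-th edge of the path twice. Hence in every solution $\xi(K_0)\ge0$, and
$$\text{cost}\ \ge\ \mathrm{len}(K_0)+\mathrm{toll}(K_0)+rW.\tag{5}$$
Here $\mathrm{len}(K)$ and $\mathrm{toll}(K)$ denote the length traveled and the toll paid inside $K$.

A *routing* of a cable is a set of $w$ walks between its terminals, each labeled with a class, that together serve all weighted vertices. Signals and tolls are defined for routings in the same way.

Suppose $K_0$ has a routing with signal 0 in which each walk serves weight $O(\lambda)$. Pair up walks of equal class, and fill the tours of class $j>0$ at $t_j$. Serve the customers left at $t_1$ and $t_2$ by direct trips. This gives
$$\text{cost}\ \le\ \mathrm{len}(K_0)+\mathrm{toll}(K_0)+rW+O(\lambda W/r+r).\tag{6}$$

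Each cable below comes with a number $\mathrm{base}(K)=O(w\ell)$. Its *energy* $\mathcal E(K)$ is defined by
$$\mathrm{len}(K)+\mathrm{toll}(K)=\mathrm{base}(K)+\lambda w\ell\,\big(6\xi_1+2\xi_2+\mathcal E(K)\big).\tag{7}$$

There are two basic cables, available for every length and every large even width. Put $\mathbf e=(1,-1)$.

**Lemma 7** (Resistor) *There is a cable in which every solution has $\mathcal E\ge2\langle y,\xi\rangle-\|y\|^2$ for all $y\in[-1,1]^2$. For all integers $f_1,f_2$ with $\xi\in[-1,1]^2$, it has a routing with $\mathcal E\le\|\xi\|^2+\zeta$.*

**Lemma 8** (Switch) *There is a cable in which every solution has $\mathcal E\ge\frac\kappa{16}\|\xi-\sigma\mathbf e\|_1-\zeta$ for some $\sigma\in\{\pm1\}$. For all integers $f_1,f_2$ with $\xi\in[-1,1]^2$, it has a routing with $\mathcal E\le\frac\kappa8(1+\xi_1\xi_2)+\zeta$.*

Both cables are two-dimensional grids with a bounded pattern in each square. In both routings, each walk serves weight $O(\lambda\ell)$.

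#### 7.1.2 The Template

Choose integers $D$ and $\beta\ge2$ such that $D/\beta>2$, the ratio $D/\beta$ is as close to $d-1$ as desired, and
$$d_0:=1+(D+1)/\beta<d .$$
Let $\mathcal C=\{\sum_{i<z}\varepsilon_i2^{\beta i}:\varepsilon_i\in\{0,1\}\}$, where $z$ is least with $2^{zD}\ge N$. Give the variables distinct addresses in $\mathcal C^D$, and do the same for the sets.

A *position* is a point of $\mathbb Z^{D+1}$, whose last coordinate is spare. To *write* a member of $\mathcal C$ in a coordinate, start from 0 and treat the digits from the top. Digit $i$ takes $2^{\beta i}$ steps, each of size $\varepsilon_i$. *Erasing* is the reverse process.

Every permutation of $\mathcal C^D$ is a product of $2D-1$ permutations that change only coordinate $1,\dots,D,\dots,1$ respectively. This is Beneš's theorem [6], which follows from bipartite edge coloring. Each factor can be carried out without collisions in four phases: write the new value in the spare coordinate, erase the old value, write the new value in its place, and erase the spare.

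The whole permutation takes $L$ steps, where $L=\Theta_{D,\beta}(N^{\beta/D})$. Put $\rho=\theta/L$.

The *template* is a directed graph whose vertices have a position and a time. Each arc advances the time by 1. In order of time, it consists of:

1. A single arc, followed by a tree of depth $L$ that writes the addresses of the variables. Its branches coincide as long as their positions do.
2. For each variable $u$, two stationary paths of $L+1$ arcs, labeled $-$ and $+$, that start at its leaf. A *switch arc* leads from the end of the $L$-th arc of the $-$ path to the end of the $+$ path.
3. For each incidence $(u,S)$ and each sign, a path of $L$ arcs from the end of the path of $u$ with that sign to a vertex $S^\pm$ at the address of $S$. To assign positions, split the incidences into $O(1)$ matchings and extend each matching to a permutation.
4. For each set $S$, stationary paths of $L$ arcs from $S^-$ and $S^+$ to a common vertex.
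5. A tree of depth $L$ that erases the addresses of the sets, followed by a single arc.

The total time is $\Lambda=5L+3$. At any time, $O(1)$ vertices share a position. Any two vertices with equal time are joined by a *link*. Its length is the $\ell_\infty$ distance between their positions, or 1 if that distance is zero.

For each incidence, send one unit of flow along its $-$ route and one unit along its $+$ route. Send $\rho$ further units along the route that changes from $-$ to $+$ at the switch arc. Dividing by $(2+\rho)N$ gives a unit flow $p$.

The numbers $p_e/\Lambda$ form a probability measure on the arcs. We write $\mathbb E_{\rm sw}$ and $\mathbb E_{\rm ord}$ for its integrals over the switch arcs and over the remaining, *ordinary*, arcs. The switch arcs have total measure $g/\theta$, where
$$g=\frac{L\rho^2}{(2+\rho)\Lambda}=\Theta(L^{-2}).$$

#### 7.1.3 The Recursion

A cable of *rank* 0 is a resistor. A cable of rank $i+1$, width $w$ and length $\ell$ is obtained by scaling the template by $\ell/\Lambda$ and replacing each arc $e$ by a cable of width $p_ew$. Switch arcs become switches, and ordinary arcs become cables of rank $i$. Bases add up.

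The cable $K_0$ has rank $m=\lfloor c/g\rfloor=\Theta(L^2)$. All $p_e$ are multiples of $1/P$, where $P=(2/\rho+1)N$. We take $W$ to be $8P^m$ times a large constant.

**Lemma 9** (Soundness) *If the formula is unsatisfiable, then every solution has $\mathcal E(K_0)\ge(2+\gamma/16)mg-\zeta$.*

**Lemma 10** (Completeness) *If the formula is satisfiable, then $K_0$ has a routing with signal 0 and $\mathcal E(K_0)\le(2+\gamma/32)mg+O(\zeta)$, in which each walk serves weight $O(\lambda)$.*

**Lemma 11** (Dimension) *For large $N$ the metric is $(A,d)$-bounded, with $A$ independent of $N$.*

*Proof of Theorem 2* We have $mg\ge c/2$. By (5)–(7), the optima in the two cases lie on opposite sides of a computable interval of length
$$\lambda W\big(\gamma c/64-O(\zeta+1/r)\big)-O(r)=\Omega(W).$$
The ends of this interval are $O(rW)$, so the relative gap is an absolute constant. This determines $\epsilon_0$.

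The instance has size $2^{O(m\log N)}$, and it can be constructed in time polynomial in that size. Hence $\log n=O_{D,\beta}(N^{2\beta/D}\log N)$. Choose $D/\beta$ so close to $d-1$ that
$$\frac{2\beta}D\,\max\Big(1,\ \frac{d-1}2-\eta\Big)<1 .$$
The assumed algorithm then decides the formula in time $2^{O(N_0^{1-\delta})}$ for some $\delta>0$. ∎

### 7.2 Proof of Lemma 7

A *wire* is a path of four equal edges. Its three inner vertices share its weight equally and have no other edges.

In any solution, the four edges are traversed with the same parity, and at most one of them is unused. So there are two possibilities. Either the wire is *clean*, meaning that each edge is traversed exactly once, or the length traveled in it is at least $3/2$ times its own length.

Let $T=T_0w$ for a large integer constant $T_0$, and put $\delta=\ell/T$. The resistor has $w$ lanes of $T$ wires, each of length $\delta$. Corresponding junctions of adjacent lanes are joined by links of length $\delta$. The terminals are the two ends of lane 1.

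A wire in lane $i$ has weight $\lambda\delta\omega_i$, where $\omega_i=16(2i-1)/w$. Put $\mathrm{base}=(1+10\lambda)w\ell$.

Let $v=(3,1)+y\in[0,4]^2$. On each wire, the length traveled beyond $\delta$ plus the toll is at least
$$\lambda\delta\sum_{j=1,2}\big(8v_jf_j-(8v_j-\omega_i)^+\big).$$
For a clean wire this holds because $|f_j|\le1$ and the toll is $\lambda\delta\omega_i(|f_1|+|f_2|)$. For any other wire, the extra length $x$ is at least $\delta/2$. Then $|f_j|\le3x/\delta$, and the bound holds because $\lambda$ is small.

By convexity, $\sum_i(8v_j-\omega_i)^+\le wv_j^2$. Each column of wires is a cut between the terminals. Summing over all wires gives
$$\mathrm{len}+\mathrm{toll}-w\ell\ \ge\ \lambda w\ell\,\big(2\langle v,(3,1)+\xi\rangle-\|v\|^2\big),$$
which is the first claim.

For the routing, put one walk in each lane, with the higher classes in the lighter lanes. The toll is
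$$16\lambda\ell(f_1^2+f_2^2)/w=\lambda w\ell\,\|(3,1)+\xi\|^2 .$$
Reaching the lanes costs $O(w^2\delta)$, which is at most $\zeta\lambda w\ell$ for large $T_0$. ∎

### 7.3 Proof of Lemma 8

We first show that two streams rotating past each other cannot cheaply avoid meeting. For vectors on $\mathbb Z_\mu$, put $(\partial F)_i=F_{i-1}-F_i$ and $(\mathsf Sb)_i=b_{i-1}$. Let $\|v\|_*=\min\{\|F\|_1:\partial F=v\}$. Let $\mathrm{out}(v)$ be the $\ell_1$ distance from $v$ to $[0,1]^\mu$.

**Lemma 12** *Let $a^1,\dots,a^T$ have a common mean $\bar a\in[0,1]$, and let $b^1,\dots,b^T$ have a common mean $\bar b\in[0,1]$. Put*
$$X=\sum_t\big(\mathrm{out}(a^t)+\mathrm{out}(b^t)\big)+\sum_{t<T}\big(\|a^{t+1}-a^t\|_*+\|b^{t+1}-\mathsf Sb^t\|_*\big).$$
*Then there are $\tilde a^t,\tilde b^t\in[0,1]^\mu$, at total $\ell_1$ distance at most $3X$ from the given vectors, such that*
$$\sum_t\langle\tilde a^t,\tilde b^t\rangle\ge T\mu\bar a\bar b-X-2\mu^2 .$$

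*Proof* Let $\mathcal L=\partial\partial^{\top}$ be the Laplacian of the cycle. For a vector $a$, let $\tilde a$ be the nearest point of $[0,1]^\mu$ with the same mean, in the norm given by the pseudoinverse of $\mathcal L$. The optimality conditions give $a-\tilde a=\mathcal L\nu$, where $\nu_i>0$ implies $\tilde a_i=1$, and $\nu_i<0$ implies $\tilde a_i=0$. The map $a\mapsto\tilde a$ commutes with $\mathsf S$.

*The map moves $a$ little.* Let $I=\{i:\nu_i>0\}$. Then
$$\sum_{i\in I}(a_i-1)=\sum_{i\in I,\ j\notin I,\ i\sim j}(\nu_i-\nu_j)\ge0 .$$
Hence $\sum_I|a_i-\tilde a_i|\le2\sum_I(a_i-1)^+$. The same identity shows that $I$ contributes at most $\sum_I(a_i-1)^+$ to $|\mathcal L\nu|$ at the points where $\nu=0$. Treating $\{\nu<0\}$ in the same way gives $\|a-\tilde a\|_1\le3\,\mathrm{out}(a)$.

*The map does not expand $\|\cdot\|_*$.* Suppose $a-a'=\partial F$. Then $\tilde a-\tilde a'=\partial G$, where $G=F-\partial^\top(\nu-\nu')$. We have
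$$\|F\|_1\ge\langle\mathrm{sgn}\,G,F\rangle=\|G\|_1+\langle\partial\,\mathrm{sgn}\,G,\ \nu-\nu'\rangle .$$
If $(\partial\,\mathrm{sgn}\,G)_i>0$, then $\tilde a_i>\tilde a'_i$, and so $\nu_i\ge0\ge\nu'_i$. The opposite case is symmetric. The last term is therefore nonnegative.

*A potential.* Let $s(x)=x/\mu$ for $x=1,\dots,\mu$, extended periodically. For $a,b\in[0,1]^\mu$ put
$$\Phi(a,b)=\sum_{i,j}a_ib_j\,s(j-i)\in[0,\mu^2].$$
Since $s(x+1)-s(x)=1/\mu-\mathbf 1[x\equiv0]$, we have
$$\Phi(a,\mathsf Sb)-\Phi(a,b)=\mu\bar a\bar b-\langle a,b\rangle .$$
For the same reason, $\Phi$ is 1-Lipschitz in each argument with respect to $\|\cdot\|_*$. Summing the increments of $\Phi(\tilde a^t,\tilde b^t)$ proves the lemma. ∎

**The switch.** Let $\mu=w/2$, with $T$ and $\delta$ as before. There are junctions $h(i,t)$ and $v(i,t)$ for $i\in\mathbb Z_\mu$ and $0\le t\le T$. Links of length $\delta$ join $h(i,t)$ to $v(i,t)$ and to $h(i+1,t)$. The terminals are $h(0,0)$ and $h(0,T)$.

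Put $\alpha_1=24-\kappa/2$ and $\alpha_2=8-\kappa/2$. For $t\ge1$, *square* $(i,t)$ contains:

- a *straight* path from $h(i,t-1)$ to $h(i,t)$, made of two wires, each of length $\delta/2$ and weight $\lambda\delta\alpha_1/2$;
- a *slanted* path from $v(i,t-1)$ to $v(i+1,t)$, made in the same way with $\alpha_2$;
- a vertex of weight $\lambda\delta\kappa$, joined to the slanted midpoint by an edge of length $\delta$ and to the straight midpoint by an edge of length $\delta(1+\lambda\kappa/2)$.

Put $\mathrm{base}=(2+12\lambda)w\ell$.

**One square.** Let $a^t_i+1$ and $b^t_i$ be the net flows $f_1$ and $f_2$ through square $(i,t)$. In every column their means are $\bar a=(1+\xi_1)/2$ and $\bar b=(1+\xi_2)/2$. The *cost* of a square is the length traveled in it plus its toll, minus $4\delta$.

A square is *clean* if its four wires are clean and its two other edges are traversed exactly twice in total. By parity, the same edge is then used both times. If the straight and slanted paths are traversed by tours of classes $p$ and $q$, the cost is at least
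$$\lambda\delta\,\big(\alpha_1p+\alpha_2q+\kappa\min(p+1,q)\big).\tag{8}$$

A clean square is *good* if $p\in\{0,1\}$, $q\in\{1,2\}$, and all traversals of positive class go forward. Then $a=p$ and $b=q-1$. So (8) equals $\lambda\delta\,(\chi+\kappa ab)$, where
$$\chi=\alpha_2+\kappa+\alpha_1a+\alpha_2b .$$

In any other clean square, (8) is at least $\lambda\delta(\chi+1)$. To check this, set $\kappa=0$. With forward traversals, the pairs $(p,q)=(0,0),(1,0),(2,0),(2,1),(2,2)$ exceed $\chi$ by $16,16,32,16,16$. A backward traversal lowers $\chi$ by at least 48. These margins survive for small $\kappa$.

An unclean square has extra length $x\ge\delta/4$, and all its flows are $O(x/\delta)$. Its cost is therefore at least $\lambda\delta(\chi+x/\delta)$.

**All squares.** Let $Y$ be the sum of two quantities: the number of clean squares that are not good, and $1/\delta$ times all extra length in unclean squares and on links. Then
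$$\mathrm{len}+\mathrm{toll}-2w\ell\ \ge\ \lambda\delta\Big(\sum\chi+\kappa\sum_{\rm good}ab+Y\Big).\tag{9}$$

Conservation at the junctions gives $a^{t+1}-a^t=\partial F$. Here $F_i$ is the flow $f_1$ on the last slanted wire of square $(i,t)$, minus 1, plus the flow $f_1$ on the link from $h(i,t)$ to $h(i+1,t)$.

Similarly, $b^{t+1}-\mathsf Sb^t=\partial F'$. Here $F'_i$ is the flow $f_2$ on that link, minus the flow $f_2$ on the last straight wire of the square.

A good square contributes nothing to $F$, to $F'$ or to $\mathrm{out}$. Hence the quantity $X$ of Lemma 12 is $O(Y)$.

Let $\hat a,\hat b$ be the points of $[0,1]$ nearest to $\bar a,\bar b$, and let $\hat\xi$ be the corresponding signal. Then $\mu T\|\xi-\hat\xi\|_1=O(Y)$. Shift the vectors by constants so that their means are $\hat a$ and $\hat b$, and apply Lemma 12. Only $O(Y)$ squares are not good, so
$$\sum_{\rm good}ab\ge\mu T\hat a\hat b-O(Y)-2\mu^2 .$$
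Substitute this into (9), using $w\ell=2\mu T\delta$. For small $\kappa$ and large $T_0$ we obtain
$$\mathcal E\ge\tfrac\kappa8(1+\hat\xi_1\hat\xi_2)+\tfrac\kappa{16}\|\xi-\hat\xi\|_1-\zeta .$$
On $[-1,1]^2$ we have $1+\hat\xi_1\hat\xi_2\ge\frac12\min_\sigma\|\hat\xi-\sigma\mathbf e\|_1$. This proves the first claim.

**The routing.** Give class 1 to $f_1-\mu$ straight lanes and class 0 to the other straight lanes. Give class 2 to $f_2$ slanted lanes and class 1 to the other slanted lanes. Serve each extra vertex from the cheaper side.

Since $\mu$ divides $T$, every straight lane meets every slanted lane equally often. So $\sum ab=\mu T\bar a\bar b$. The energy is $\frac\kappa8(1+\xi_1\xi_2)$, plus at most $\zeta$ for reaching the lanes. ∎

### 7.4 Proof of Lemma 9

Put $A_i=1+Cig$ and $G_i=(2+\gamma/16)ig$. We show by induction that every cable of rank $i\le m$ satisfies
$$\mathcal E\ \ge\ 2\langle y,\xi\rangle-A_i\|y\|^2+G_i-\zeta\qquad\text{whenever }\|y\|_\infty\le\theta.\tag{10}$$
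Lemma 7 gives the case $i=0$. The lemma is the case $i=m$, $y=0$.

Consider a cable of rank $i+1$, and let $\xi_e$ be the signals of its subcables. Lemma 8 gives a sign $\sigma_u$ to the switch of each variable $u$. Since $\theta=\kappa/64$, that switch satisfies
$$\mathcal E\ge2\langle y',\xi_e-\sigma_u\mathbf e\rangle-\zeta\qquad\text{whenever }\|y'\|_\infty\le2\theta .$$

Let $\phi$ be a function on the template that vanishes at the terminals and satisfies $|\phi|\le\theta/2$. Put $y_e=y+d\phi(e)\,\mathbf e$, where $d\phi(e)$ is the increment of $\phi$ along $e$. Two facts let us combine the bounds for the subcables.

- Links join vertices of equal time, so the average of $\xi_e$ is exactly $\xi$.
- Each of the flows $p,f_1,f_2$ pairs to zero with $d\phi$, when links are included. Hence the average of $2\,d\phi(e)\langle\mathbf e,\xi_e\rangle$ has absolute value at most $16\theta/(w\ell)$ times the length traveled on links. In (7), that length adds $1/(\lambda w\ell)$ times itself to $\mathcal E$, which is more.

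If $\|y_e\|_\infty\le\theta$ on all ordinary arcs, it follows that
$$\mathcal E\ge2\langle y,\xi\rangle-\zeta+G_i(1-g/\theta)-A_i\,\mathbb E_{\rm ord}\|y_e\|^2-2\,\mathbb E_{\rm sw}\,\sigma_u\langle y_e,\mathbf e\rangle.\tag{11}$$

If $\|y\|_\infty>\theta/2$, take $\phi=0$. Then (11) falls short of (10) by only $O(g/\theta)$. For large $C$, the term $Cg\|y\|^2$ covers both this and $G_{i+1}-G_i$.

Otherwise, let $s_S$ be the mean of the signs in the set $S$. Let $\phi$ vanish on both trees. Along the $-$ route of an incidence $(u,S)$, give it the increments
$$\tfrac\rho2\sigma_u,\qquad\tfrac\rho2\big(\tfrac12s_S-\sigma_u\big),\qquad-\tfrac\rho4s_S$$
on the first $L$ arcs of parts 2, 3 and 4 respectively, and 0 on the last arc of part 2. Give it the opposite increments along the $+$ route. Its increment on the switch arc of $u$ is then $-\theta\sigma_u$. Therefore
$$-2\,\mathbb E_{\rm sw}\,\sigma_u\langle y_e,\mathbf e\rangle\ge4g-O(g\|y\|/\theta).$$

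The mean of $1+(s_S/2-\sigma_u)^2+s_S^2/4$ over $u\in S$ is $2-s_S^2/2$. An unbalanced set has $s_S^2\ge1/4$. So the mean over all incidences is at most $2-\gamma/8$. We also have $|\mathbb E_{\rm ord}\,d\phi|=|\mathbb E_{\rm sw}\,d\phi|\le g$. Hence
$$\mathbb E_{\rm ord}\|y_e\|^2\le\|y\|^2+O(g\|y\|)+(1+\rho/2)(2-\gamma/8)\,g .$$

For large $C$, the terms linear in $\|y\|$ total at most $\gamma g/32+Cg\|y\|^2$. Since $ig\le c$, for small $c$ and large $L$ we also have
$$A_i(1+\rho/2)(2-\gamma/8)+G_i/\theta\le2-\gamma/8+\gamma/32 .$$
Substituting these bounds into (11) gives (10) for rank $i+1$. ∎

### 7.5 Proof of Lemma 10

Fix signs that balance every set. We first allow fractional flows $f_1,f_2$ and use no template links. We value a resistor at $\|\xi\|^2$ and a switch at $\frac\kappa8(1+\xi_1\xi_2)$.

We claim that a cable of rank $i$ can carry any signal $\xi\in[-1,1]^2$, keeping all inner signals in this square, with energy at most
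$$A_i\|\xi\|^2+(2+\gamma/32)ig .$$
Rank 0 is immediate. For the induction step, first suppose $\|\xi\|_\infty>1/2$. Give every subcable the signal $\xi$. The switches add $O(g/\theta)$, which is at most $Cg\|\xi\|^2$.

Otherwise we change the vectors $p_e\xi$ by a circulation. Measured in units of $\rho/((2+\rho)N)$, each incidence $(u,S)$ contributes:

- $\sigma_u\mathbf e-\xi$ on the switch arc;
- $\sigma_u\mathbf e/2-\xi$ on the $-$ path up to the switch arc, and its negative on the $+$ path;
- $\sigma_u\mathbf e/2$ from the switch arc to $S^+$, and its negative from the switch arc to $S^-$.

These amounts are conserved at both ends of each switch arc. They cancel at $S^\pm$ because $S$ is balanced.

Each switch now has signal $\sigma_u\mathbf e$ and value 0. Every other signal changes by at most $\rho$ in each coordinate, and
$$\mathbb E_{\rm ord}\|\xi_e-\xi\|^2\le(2+1/L)\,g\,(1+O(\|\xi\|)).$$
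Since $\mathbb E_{\rm ord}(\xi_e-\xi)=-\mathbb E_{\rm sw}(\xi_e-\xi)$ has norm $O(g/\theta)$, we get
$$\mathbb E_{\rm ord}\|\xi_e\|^2\le\|\xi\|^2+(2+1/L)g+O(g\|\xi\|/\theta).$$
The claim follows for large $C$, small $c$ and large $L$.

Apply the claim to $K_0$ with $\xi=0$. On the acyclic graph whose arcs are the resistors and switches, round $f_1$ and $f_2$ to integer flows of the same values, changing each arc by less than 1. All signals stay in the square. They move by at most $\zeta$, because all widths are large.

The flows $w-f_1$, $f_1-f_2$ and $f_2$ are now nonnegative, integral and conserved. So the routings from Lemmas 7 and 8 join up, class by class, into a routing of $K_0$. ∎

### 7.6 Proof of Lemma 11

Constants here may depend on $D$ and $\beta$.

**The template.** At any time, each coordinate ranges over a subset of at most two translates of $\mathcal C$. For $1\le s\le R$, an interval of length $R$ contains $O((R/s)^{1/\beta})$ points of $\mathcal C$ that are $s$-separated. Template distances are within a constant factor of the $\ell_\infty$ distance in time and position, rounded up to 1.

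Consider a set of template vertices with pairwise distances in $[s,R]$. Move each vertex along a route by at most $s/10$, onto one of $O(R/s)$ times. Counting at each of these times shows that the set has $O((R/s)^{d_0})$ points. Degrees are bounded if links are ignored, so there are at most $C_0\Lambda^{d_0}$ arcs, for a constant $C_0$.

**Whole cables.** Time extends to a 1-Lipschitz function on the entire graph, so every cable is isometrically embedded. By induction, every vertex of a cable of length $\ell$ is within distance $2\ell$ of its first terminal.

We claim that for $s\le\ell$, an $s$-separated subset of the cable has at most $C_1(\ell/s)^d$ points. This is clear for resistors and switches, which are two-dimensional grids. For other cables there are three cases.

- If $s\ge10\ell/\Lambda$, move the points to template vertices and use the template bound.
- If $\ell/\Lambda<s<10\ell/\Lambda$, each subcable holds $O(1)$ points, by the first case.
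- If $s\le\ell/\Lambda$, induction gives $C_0\Lambda^{d_0}\cdot C_1(\ell/\Lambda s)^d$ points. This suffices because $\Lambda^{d-d_0}\ge C_0$ for large $N$.

**Arbitrary sets.** Let $X$ have pairwise distances in $[s,R]$. By the claim we may assume $2R<1$. Take the largest $j\le m$ with $2R<\Lambda^{-j}$.

Consider the cables at depth $j$ of the recursion, together with the switches at smaller depth. Their terminals are at least $\Lambda^{-j}$ apart. Each terminal belongs to $O(1)$ of them, because the template begins and ends with a single arc. So $X$ meets $O(1)$ of these cables.

In a resistor or a switch, $X$ has $O((R/s)^2)$ points. In any other of these cables, the subcables have length $\ell'=\Lambda^{-j-1}\le2R$. If $s\ge10\ell'$, the template bound applies. If not, $X$ meets $O((R/\ell')^{d_0})$ subcables and has $O((\ell'/s)^d)$ points in each.

In all cases $|X|=O((R/s)^d)$. The two points $t_1,t_2$ affect only the constant. ∎

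## 8 Conclusion

Under the stated hypothesis on 3-SAT, the best approximation schemes for CVRP in dimension $d>3$ take time $2^{(\log n)^{(d-1)/2\pm\eta}}$, for arbitrarily small $\eta$. Below dimension three, polynomial time suffices unconditionally. The large interfaces that concerned Arora and Das and Mathieu can thus be compressed a great deal, but in general they cannot be made small.

We leave three questions open. At $d=3$, Theorem 1 gives time $n^{(\log n)^\eta}$ for every $\eta>0$, which falls short of a PTAS. Our algorithm treats only one depot. Finally, Theorem 2 does not exclude a PTAS in $\mathbb R^d$ for $d\ge4$. It does show, under the same hypothesis, that such a scheme would have to use more of Euclidean geometry than its packing bounds.

## References

1. Adamaszek, A., Czumaj, A., Lingas, A.: PTAS for k-tour cover problem on the plane for moderately large values of k. Int. J. Found. Comput. Sci. 21 (2010)
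2. Arora, S.: Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. J. ACM 45 (1998)
3. Arora, S.: Approximation schemes for NP-hard geometric optimization problems: a survey. Math. Program. 97 (2003)
4. Asano, T., Katoh, N., Tamaki, H., Tokuyama, T.: Covering points in the plane by k-tours: towards a polynomial time approximation scheme for general k. In: STOC (1997)
5. Bartal, Y., Gottlieb, L.-A., Krauthgamer, R.: The traveling salesman problem: low-dimensionality implies a polynomial time approximation scheme. SIAM J. Comput. 45 (2016)
6. Beneš, V.E.: Mathematical Theory of Connecting Networks and Telephone Traffic. Academic Press (1965)
7. Borradaile, G., Le, H., Wulff-Nilsen, C.: Greedy spanners are optimal in doubling metrics. In: SODA (2019)
8. Brezis, H., Strauss, W.A.: Semi-linear second-order elliptic equations in $L^1$. J. Math. Soc. Japan 25 (1973)
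9. Charikar, M., Newman, A., Nikolov, A.: Tight hardness results for minimizing discrepancy. In: SODA (2011)
10. Dantzig, G.B., Ramser, J.H.: The truck dispatching problem. Manag. Sci. 6 (1959)
11. Das, A., Mathieu, C.: A quasipolynomial time approximation scheme for Euclidean capacitated vehicle routing. Algorithmica 73 (2015)
12. Dinur, I.: The PCP theorem by gap amplification. J. ACM 54 (2007)
13. Frieze, A., Kannan, R.: Quick approximation to matrices and applications. Combinatorica 19 (1999)
14. Friggstad, Z., Grandoni, F., Mousavi, R.: Breaching the 2-approximation barrier for Euclidean capacitated vehicle routing. In: SODA (2026)
15. Haimovich, M., Rinnooy Kan, A.H.G.: Bounds and heuristics for capacitated routing problems. Math. Oper. Res. 10 (1985)
16. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63 (2001)
17. Indyk, P., Thaper, N.: Fast image retrieval via embeddings. In: Workshop on Statistical and Computational Theories of Vision (2003)
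18. Jayaprakash, A., Salavatipour, M.R.: Approximation schemes for capacitated vehicle routing on graphs of bounded treewidth, bounded doubling, or highway dimension. ACM Trans. Algorithms 19 (2023). arXiv:2106.15034
19. Khachay, M.Yu., Ogorodnikov, Yu.Yu.: Efficient approximation of the capacitated vehicle routing problem in a metric space of an arbitrary fixed doubling dimension. Dokl. Math. 102 (2020)
20. Laakso, T.J.: Plane with $A_\infty$-weighted metric not bilipschitz embeddable to $\mathbb R^n$. Bull. London Math. Soc. 34 (2002)
21. Mathieu, C., Zhou, H.: A PTAS for capacitated vehicle routing on trees. ACM Trans. Algorithms 19 (2023)
22. Murat, F.: Compacité par compensation. Ann. Scuola Norm. Sup. Pisa 5 (1978)
23. Papadimitriou, C.H., Yannakakis, M.: Optimization, approximation, and complexity classes. J. Comput. Syst. Sci. 43 (1991)
24. Rao, S.B., Smith, W.D.: Approximating geometrical graphs via "spanners" and "banyans". In: STOC (1998)
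25. Schaefer, T.J.: The complexity of satisfiability problems. In: STOC (1978)
26. Sitters, R.: An $n^{O(\log\log n)}$ time approximation scheme for capacitated VRP in the Euclidean plane. arXiv:2507.15549 (2025)
27. Talwar, K.: Bypassing the embedding: algorithms for low dimensional metrics. In: STOC (2004)
28. Trevisan, L., Tulsiani, M., Vadhan, S.: Regularity, boosting, and efficiently simulating every high-entropy distribution. In: CCC (2009)
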